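# Lower bounds beyond entropy for evolutionary algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that sees the fitness only through comparisons needs $d\log_2(1/\epsilon)-O(1)$ of them to locate an optimum within distance $\epsilon$ in dimension $d$. This entropy bound is due to Teytaud and Gelly. We determine how much it can be raised on smooth strongly convex functions, in every fixed dimension $d\ge2$. If the Hessian has modulus of continuity $\omega$, the optimal number of comparisons is
$$d\log_2\frac1\epsilon+\Theta\Big(\log\log\frac1\epsilon+\int_\epsilon^1\frac{\omega(s)}s\,ds\Big).$$
If only a bound $\kappa\in(1,2]$ on the condition number is known, the leading constant becomes $d+\Theta(\kappa-1)$. The convergence rate $2^{-1/d}$ therefore cannot be guaranteed for any $\kappa>1$. For Hölder Hessians, the second term is exactly $\binom d2\log_2\log_2(1/\epsilon)+O(1)$. The lower bounds hold for randomized algorithms and extend to selection and ranking in populations of fixed size. Implied constants depend on the dimension.

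## 1 Introduction

Evolutionary algorithms and many direct search methods advance in epochs, each of which returns one of $K$ possible answers. Teytaud and Gelly [11] counted the sequences of answers. They showed that precision $\epsilon$ in $[0,1]^d$ requires a number $n$ of epochs such that
$$n\log_2K\ \ge\ dL-O(1),\qquad L=\log_2(1/\epsilon).\tag{1}$$
For pairwise comparisons they matched (1) on the separable functions $x\mapsto\|x-\theta\|_1$.

Fournier and Teytaud [2] improved (1) for large populations by bounding the number of answers that can really occur. This gives nothing for $K=2$. Recent work determines orders of magnitude for convex optimization from values or comparisons [1, 3, 4, 7]. In particular, Lobanov [4] reaches $O(d\sqrt\kappa\,L)$ comparisons at condition number $\kappa$, which is the optimal order for bounded $\kappa$. To our knowledge, no earlier result separates the true complexity from (1) when $\kappa$ is close to 1, or identifies the next term.

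Call $n\log_2K-dL$ the *excess*. For fixed $d\ge2$ and fixed population size, we prove the following on smooth strongly convex functions.

- If the Hessian has modulus of continuity $\omega$, the excess is at least of order $\log L+\int_\epsilon^1\omega(s)\,ds/s$ (Theorem 2).
- If only the condition number $\kappa\in(1,2]$ is known, the excess is at least of order $(\kappa-1)L$. The constant of linear convergence given by (1) is thus not the true one (Corollary 3).
- On quadratics in which $r$ given pairs of variables may interact, the excess is at least $r\log_2L-O(1)$ (Theorem 1).
- For comparisons, and for selection of the best of $\lambda$ points, the first two bounds have the right order. The third is exact up to $O(1)$ when the interaction graph is chordal, for instance complete (Theorem 4).

Here is the idea of the lower bounds. Equality in (1) requires answers that describe the optimum and nothing else. On a quadratic, a comparison cuts the set of possible optima by a hyperplane whose tilt depends on the Hessian. When the optimum falls near this hyperplane, the answer describes the Hessian instead. Over $L$ scales, the optimum comes within relative distance about $1/L$ of some cuts. The answers then spell out $\log_2L$ bits of each parameter that tilts these cuts, whether or not the algorithm wants them.

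The difficulty is that the algorithm chooses its directions. By using conjugate directions it can make $d$ parameters irrelevant. We show that it can do no better, even by changing directions or by using very elongated cells. When the Hessian may vary from scale to scale, the loss is incurred again and again, and this gives the integral.

The term $r\log_2L$ is analogous to the cost of unknown parameters in universal coding [8]. Nested modifications of a function are a classical device in oracle complexity [5]; see also [1, Appendix D]. Our algorithm uses conjugate directions, as Powell's does [6]. Estimation of the whole normalized Hessian from comparisons is studied in [12].

## 2 General framework

Logarithms are in base 2, and $L=\log(1/\epsilon)$. Vectors carry the Euclidean norm $|\cdot|$ and matrices the Frobenius norm $\|\cdot\|$. We fix $d\ge2$, $\lambda\ge2$, $\bar\kappa\ge2$ and a success probability $p\in(0,1]$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on these four numbers.

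**Which algorithms are covered.** In each epoch the algorithm lists $\lambda$ points of $\mathbb R^d$, old or new, with repetitions allowed. It receives either the set of the $\mu$ best points or their ordered list. Ties are broken by index. Let $K\ge2$ be the number of possible answers. A comparison is the case $\lambda=K=2$. Memory, computation and randomization are unrestricted.

Let $T$ be the number of answers received before a point within $\epsilon$ of the optimum is first listed. For a class $\mathcal F$, let $n(\mathcal F,\epsilon)$ be the least $n$ such that some algorithm has $\Pr(T\le n)\ge p$ on every $f\in\mathcal F$. The excess is
$$X(\mathcal F,\epsilon)=n(\mathcal F,\epsilon)\log K-dL.$$
In the lower bounds we draw $f$ at random. By fixing the random seed, we may then assume that the algorithm is deterministic.

**Which fitness functions are considered.** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to[0,d\bar\kappa]$ such that $\omega(s)/s$ is nonincreasing. Constant functions are allowed. Put
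$$\Omega=\int_\epsilon^1\frac{\omega(s)}s\,ds.$$
The class $\mathcal F_\omega$ consists of the $C^2$ functions on $\mathbb R^d$ with minimizer in $[0,1]^d$ such that
$$I\preceq\nabla^2f\preceq\bar\kappa I,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le\omega(|x-y|).$$

Let $\Gamma$ be a graph on $\{1,\dots,d\}$ with $r$ edges. Let $\mathcal S$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges, so that $\dim\mathcal S=d+r$. For $0<\eta\le1$, put
$$\mathcal H_\eta=\{H\in\mathcal S: I\preceq H\preceq(1+\eta)I\}.$$
The class $\mathcal Q_\Gamma$ consists of the quadratics $\frac12(x-\theta)^\top H(x-\theta)$ with $\theta\in[0,1]^d$ and $H\in\mathcal H_1$. The class $\mathcal F_{\omega,\Gamma}\supset\mathcal Q_\Gamma$ consists of the $f\in\mathcal F_\omega$ whose Hessian at the optimum lies in $\mathcal S$.

**Three facts on a convex body $P\subset\mathbb R^k$.** The first two are classical [10]. Let $\mathbb B$ be the unit ball.

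- (John) If $z+U\mathbb B$ is the ellipsoid of largest volume in $P$, with $U$ symmetric positive definite, then $P\subset z+kU\mathbb B$. We write $\operatorname{ecc}(P)$ for the condition number of $U$.
- (Minkowski) If $P$ has centroid $0$, then $-P\subset kP$.
- A subset of diameter $\delta$ occupies at most a fraction $k\delta/\operatorname{diam}P$ of $P$. Indeed, take a section orthogonal to a diameter. The cones joining it to the two endpoints show that its area is at most $k\operatorname{vol}(P)/\operatorname{diam}P$.

## 3 Lower bounds w.r.t. the number of epochs: the price of an unknown Hessian

A *block* is a connected component of $\Gamma$, so the matrices of $\mathcal S$ are block diagonal. Once a block is fixed, a prime denotes restriction to it. The first lemma describes how a perturbation $\Delta$ of the Hessian tilts the facets of a polytope.

**Polytope Lemma.** *Fix $H\in\mathcal H_1$ and a block of size $k\ge2$. Let $P\subset\mathbb R^k$ be a full-dimensional polytope with at most $w$ facets, each defined by an affine inequality $\ell\ge0$. For each facet and each $\Delta\in\mathcal S$, let $\ell^\Delta$ be an affine function with $\nabla\ell^\Delta=\Delta'H'^{-1}\nabla\ell$. For $x$ uniform in $P$, put $N_P(\Delta)=\max_\ell|\ell^\Delta(x)|/\ell(x)$. There is a seminorm $\nu$ on $\mathcal S$ such that:*

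*(a) $\Pr(N_P(\Delta)>4)\ge cw^{-2}\min(1,\nu(\Delta))$, and $\Pr(N_P(\Delta)\le y)\le Cy/\nu(\Delta)$ for $y>0$;*

*(b) $\nu(\Delta)\ge c\|\Delta'\|$ on some subspace of codimension at most $k$;*

*(c) $\nu(\Delta)\ge c\operatorname{ecc}(P)^{1/d}$ for some $\Delta$ of norm 1.*

**Proof.** *Step 1: choosing $k$ large facets.* Change variables so that John's ellipsoid $z+U\mathbb B$ becomes $\mathbb B$. Then $\mathbb B\subset P\subset k\mathbb B$ and $\nabla\ell^\Delta=M\nabla\ell$, where
$$M=UGU^{-1},\qquad G=\Delta'H'^{-1}.$$
Rescale each pair $(\ell,\ell^\Delta)$ so that $|\nabla\ell|=1$.

Let $v_F$ be the unit normal of a facet $F$. For a unit vector $v$, the sum $\sum_F\operatorname{area}(F)\,|v_F\cdot v|$ is twice the area of a projection of $P$, so it is at least $c$. The total area of the facets is at most $C$. Hence some facet has $|v_F\cdot v|\ge c$ and area at least $c/w$.

Apply this $k$ times, each time with $v$ orthogonal to the normals already chosen. We get facets of area at least $c/w$ whose normals satisfy $|\det(v_1,\dots,v_k)|\ge c$. Put
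$$\gamma_i=v_i^\top Mv_i,\qquad \nu(\Delta)=\max_i|Mv_i-\gamma_iv_i|.$$

*Step 2: proof of (a).* Let $F$ be a facet attaining this maximum, so that $\ell^\Delta$ has slope $\nu=\nu(\Delta)$ along $F$. We have $\ell\le2k$ on $P$, so the event $N_P(\Delta)\le y$ confines $x$ to a slab of width $Cy/\nu$. This proves the second inequality.

For $0<s\le1/2$, the slice $(1-s)F\subset P$ has area at least $c/w$. Its part where $|\ell^\Delta|\le y$ has area at most $Cy/\nu$. Thus $|\ell^\Delta|\ge c\nu/w$ on half of the slice, whereas $\ell\le ks$ on all of it. Integrating over $s\le c\min(1,\nu)/w$ proves the first inequality.

*Step 3: proof of (b).* On the subspace $\gamma_1=\dots=\gamma_k=0$ we have $\nu\ge c\|M\|$. The matrix $M$ is similar to the symmetric matrix $H'^{-1/2}\Delta'H'^{-1/2}$. Its spectral radius, and hence its norm, is therefore at least $c\|\Delta'\|$.

*Step 4: proof of (c).* Let $\|\Delta\|=1$. In the basis $(v_i)$, the matrix of $M$ is $\operatorname{diag}(\gamma)+O(\nu)$. Since $\operatorname{tr}M^2=\operatorname{tr}G^2\le1$, we get $|\gamma|^2\le1+C\nu|\gamma|+C\nu^2$. Therefore $\|M\|\le C(1+\nu)$.

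Let $q_1,\dots,q_k$ be orthonormal eigenvectors of $U$, with eigenvalues $s_1\ge\dots\ge s_k$. Choose $h$ with $s_h/s_{h+1}\ge\operatorname{ecc}(P)^{1/d}$. We claim that $|q_i^\top Gq_j|\ge c$ for some unit $\Delta$ and some $i\le h<j$.

The matrix $H$ and the basis $(q_i)$ range over compact sets, so it suffices to show that these entries cannot vanish for all $\Delta$. Suppose they do, and put $W=\operatorname{span}(q_1,\dots,q_h)$. Then $x^\top\Delta'y=0$ for all $x\in W$, $y\in H'^{-1}W^\perp$ and $\Delta\in\mathcal S$. Diagonal matrices $\Delta$ show that these two subspaces have disjoint supports. Their dimensions add up to $k$, so they are complementary coordinate subspaces. The block is connected, and an edge between the two supports gives a contradiction.

The claim gives $\|M\|\ge c\operatorname{ecc}(P)^{1/d}$, which proves (c) when $\operatorname{ecc}(P)$ exceeds a constant. Otherwise (c) follows from (b), because the matrices supported on the block form a space of dimension greater than $k$. □

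Section 4 needs slightly more than quadratics. Call a family *bilinear* if it has the form
$$f_{\theta,H}(x)=\psi_x(H)-\pi(x)^\top H\theta,\qquad(\theta,H)\in[0,1]^d\times\mathcal H_\eta,$$
where each $\psi_x$ is affine and $\pi:\mathbb R^d\to\mathbb R^d$ is arbitrary. Up to additive constants, $\mathcal Q_\Gamma$ is bilinear.

For such a family, define $T$ using the distance to $\theta$. When $T$ is finite, let $a(\theta,H)$ be the fraction, in volume, of the $\tilde H\in\mathcal H_\eta$ for which $(\theta,\tilde H)$ produces the same first $T$ answers as $(\theta,H)$. Thus $\log(1/a)$ is the number of bits spent on the Hessian.

**Leakage Lemma.** *Let $\beta>0$ and $A\ge1$. There is $C_*\ge1$, depending only on $d,\lambda,\beta,A$, with the following property. For every $\eta\in(0,1]$, every bilinear family, every deterministic algorithm and every $L\ge C_*$, a uniform $(\theta,H)$ satisfies*
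$$\Pr\big(T\le AL\ \text{ and }\ a>C_*(\eta L)^{-r}\big)\le\beta.$$

**Proof.** We may assume $r\ge1$. In this proof constants may depend on $\beta$ and $A$, and $L$ is large. Put $n=\lfloor AL\rfloor$, and let the algorithm run for $n$ epochs even if $T<n$. Call an event *rare* if its probability is at most $\beta/(4d)$. We work on the event $T\le n$ and discard fewer than $4d$ rare events.

*Step 1: reduction to a seminorm.* Each answer is equivalent to at most $\lambda^2$ weak or strict inequalities $\ell\ge0$, where $\ell=\psi(H)-u^\top H\theta$ and $\psi$ is affine. Let $\ell^\Delta$ be the change in $\ell$ when $H$ is replaced by $H+\Delta$. The gradients in $\theta$ satisfy $\nabla\ell^\Delta=\Delta H^{-1}\nabla\ell$. Almost surely $\ell>0$ whenever $u\ne0$. Define
$$N(\Delta)=\max|\ell^\Delta|/\ell,\qquad\|N\|=\max_{\|\Delta\|=1}N(\Delta),$$
where the first maximum is over the inequalities with $u\ne0$ in the first $T$ answers. Put
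$$S=\{\Delta\in\mathcal S:\|\Delta\|\le\sqrt d\,\eta,\ N(\Delta)\le1\}.$$

For fixed $\theta$, the first $T$ answers divide the matrices $H$ into convex classes. Let $Y$ be the closure of such a class and $\bar H$ its centroid. For a small constant $\tau$, we have $H\in\bar H+(1-\tau)(Y-\bar H)$ outside a rare event. Minkowski's inclusion then gives $H\pm\Delta\in Y$ for all $\Delta\in\frac\tau{d+r}(Y-\bar H)$. All these $\Delta$ belong to $S$, so $a\le C\eta^{-d-r}\operatorname{vol}(S)$. It remains to prove
$$\operatorname{vol}(S)\le C\eta^dL^{-r}.\tag{2}$$
If $\|N\|>L^r$, then $S$ lies in a slab of width $2L^{-r}$ and (2) holds. We thus restrict attention to the event $\|N\|\le L^r$. From now on, $H$ is fixed.

*Step 2: nested polytopes.* Fix a block of size $k\ge2$ and condition on the coordinates of $\theta$ outside it. Given the first $t$ answers, $\theta'$ is uniform in a closed polytope $D_t$, with $D_0=[0,1]^k$. Put $t_0=0$ and $P_0=D_0$. Let $t_j$ be the first $t\in(t_{j-1},n]$, if there is one, such that
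$$4\operatorname{diam}D_t\le\operatorname{dist}(D_t,\partial P_{j-1}),\tag{3}$$
and put $P_j=D_{t_j}$. Since $P_j$ lies in the interior of $P_{j-1}$, it has at most $w_j=\lambda^2(t_j-t_{j-1})$ facets, all of which come from answers. The Polytope Lemma applies to it. Let $J$ be the last index with $t_J\le T$. Then $N\ge N_{P_j}$ for $1\le j\le J$.

*Step 3: the polytopes are numerous or eccentric.* Let $h_t$ be the smallest semi-axis of the John ellipsoid of $D_t$. Put
$$\xi_t=\log\frac{h_t}{\operatorname{dist}(\theta',\partial D_t)},\qquad o_t=\log\frac{\operatorname{diam}D_{t-1}}{\operatorname{diam}D_t}.$$
Shrinking $D_t$ by the factor $1-2^{-y}$ about the centre of the ellipsoid gives $\Pr(\xi_t>y)\le k2^{-y}$. The third fact of Section 2 gives $\Pr(o_t>y)\le Kk2^{-y}$. Applied to the balls of radius $\epsilon$ around the listed points, it also gives
$$\Pr(T\le n,\ \operatorname{diam}D_T>\sqrt\epsilon)\le CL\sqrt\epsilon.$$
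By Markov's inequality, there is thus a constant $y_0>0$ such that, outside two rare events,
$$\operatorname{diam}D_T\le\sqrt\epsilon,\qquad\sum_{t\le n}\big[(\xi_t-y_0)^++(o_t-y_0)^+\big]\le L/4.$$

Let $0\le j\le J$. Take $t=t_{j+1}-1$ if $j<J$, and $t=T$ if $j=J$. The condition defining $t_{j+1}$ fails at $t$, so $\operatorname{dist}(\theta',\partial P_j)\le5\operatorname{diam}D_t$. Consequently
$$\operatorname{diam}P_j\le10k\operatorname{ecc}(P_j)\,2^{\xi_{t_j}}\operatorname{diam}D_t.$$
Put $b_j=\log\operatorname{ecc}(P_j)+\log(10d)+2y_0$. Taking logarithms and summing gives $L/2\le\sum_{j=0}^Jb_j+L/4$. Since $b_0$ is a constant, $\sum_{j=1}^Jb_j\ge L/5$.

Call $j\ge1$ *regular* if $w_j\le10\lambda^2Ab_j$. Since $\sum w_j\le\lambda^2AL$,
$$\sum_{j\le J,\ j\text{ regular}}b_j\ge L/10.\tag{4}$$

Finally, suppose that $\operatorname{ecc}(P_j)>L^{d(r+2)}$. By (c) and (a), the conditional probability that $N_{P_j}\le L^r$ on the unit sphere is at most $C/L^2$. There are at most $n$ indices $j$. So, outside a third rare event,
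$$b_j\le C\log L\quad\text{for all }j\le J.\tag{5}$$
We discard these three events for every block of size at least 2.

*Step 4: every subspace of dimension $d+1$ is detected.* Let $g$ be an integer with $g_0\le g\le r\log L$, where $g_0$ is a large constant. Let $V\subset\mathcal S$ have dimension $d+1$. Consider the event
$$\mathcal R(g,V):\qquad\|N\|\le2^gL\quad\text{and}\quad N(\Delta)\le g^{-6}L\|\Delta\|\text{ for all }\Delta\in V.$$
We claim that the part of $\mathcal R(g,V)$ not yet discarded has probability at most $\exp(-g^2)$.

There is a block, say of size $k$, such that every subspace of codimension at most $k$ contains a unit $\Delta\in V$ with $\|\Delta'\|\ge d^{-1/2}$. Otherwise, choose an offending subspace for each block. Their codimensions add up to at most $d$, so they share a unit vector of $V$. All the blocks of this vector have norm below $d^{-1/2}$, which is impossible. Moreover $k\ge2$, because $\{\Delta'=0\}$ has codimension 1 when $k=1$. We use the polytopes of this block.

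For $P_j$, item (b) provides a perturbation in $V$, which we scale to norm $g^6/L$. Item (c) provides another, which we scale to norm $2^{-g}/L$. Let $\Delta_j$ be the one with the larger value of $\nu$. Then $\|\Delta_j\|\le1$, and $N(\Delta_j)\le1$ on $\mathcal R(g,V)$.

Let $W_j$ be the set of $x\in P_j$ such that $|\ell^{\Delta_j}(x)|>4\ell(x)$ for some facet. Let $p_j$ be its relative volume. For regular $j$ satisfying (5), item (a) gives
$$p_j\ge\frac c{b_j^2L}\min\big(L,\max(g^6,2^{b_j/d-g})\big)\ge\frac{10g^2b_j}L.\tag{6}$$
To check the second inequality, note first that $g^2b_j^3=O(\log^5L)=o(L)$. If $b_j\le2dg$, then $g^6\ge cg_0\,g^2b_j^3$. If $b_j>2dg$, then $2^{b_j/d-g}\ge2^{b_j/(2d)}$, which exceeds any prescribed multiple of $b_j^5$ when $g_0$ is large. By (4) and (6), $\sum_{j\le J}p_j\ge g^2$.

The events $\theta'\in W_j$ are not independent, so we replace them by events that later answers decide. If $t_{j+1}$ exists, let $E_j$ be the event that $P_{j+1}$ meets $W_j$. If $t_j$ exists but $t_{j+1}$ does not, let $E_j$ be the event $\theta'\in W_j$. If $t_j$ does not exist, then $E_j$ does not occur and we put $p_j=0$.

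Let the $\sigma$-field $\mathcal G_j$ record the first $t_j$ answers if $t_j$ exists, and $\theta'$ otherwise. Then $E_j\in\mathcal G_{j+1}$ and $\Pr(E_j\mid\mathcal G_j)\ge p_j$. Hence
$$Z_j=\prod_{i=1}^j\exp(p_i)\,\mathbf 1_{\{E_i\text{ does not occur}\}}$$
is a nonnegative supermartingale with $Z_0=1$.

Suppose that $E_j$ occurs for some $j\le J$, with witness $x\in W_j$ and facet $\ell$. We have $|\nabla\ell^{\Delta_j}|\le|\nabla\ell|$. By (3), both $\ell$ and $\ell^{\Delta_j}$ change by at most $\ell(\theta')/4$ between $x$ and $\theta'$. Therefore $|\ell^{\Delta_j}(\theta')|>(3-\frac14)\ell(\theta')$, and $N(\Delta_j)>1$.

So on $\mathcal R(g,V)$ no such $E_j$ occurs, and $Z_J\ge\exp(g^2)$. The maximal inequality for nonnegative supermartingales proves the claim.

*Step 5: the volume bound.* For each $g$, the subspaces of dimension $d+1$ admit a $4^{-g}$-net of size $2^{Cg}$, for the Hausdorff distance between unit spheres. If $g_0$ is large, then $\sum_{g\ge g_0}2^{Cg}\exp(-g^2)\le\beta/(4d)$. We may thus discard $\mathcal R(g,V)$ for all $g$ and all $V$ in the corresponding net.

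Now take the least $g\ge g_0$ with $\|N\|\le2^gL$. It is at most $r\log L$. Every subspace of dimension $d+1$ contains a unit vector $\Delta$ with
$$N(\Delta)\ge g^{-6}L-2^{-g}L\ge L/(2g^6).\tag{7}$$
Moreover $\|N\|\ge c2^gL$. This follows from minimality if $g>g_0$, and from (7) if $g=g_0$.

Among the linear forms $\Delta\mapsto\ell^\Delta/\ell$, choose $\phi_1$ of norm $\|N\|$. For $2\le i\le r$, the common kernel of $\phi_1,\dots,\phi_{i-1}$ has dimension at least $d+1$. By (7), we can choose $\phi_i$ of norm at least $L/(2g^6)$ on this kernel. Since $|\phi_i|\le1$ on $S$,
$$\operatorname{vol}(S)\le C\eta^d\,\|N\|^{-1}(g^6/L)^{r-1}\le C\,2^{-g}g^{6(r-1)}\,\eta^dL^{-r}.$$
The factor $2^{-g}g^{6(r-1)}$ is bounded, which proves (2). □

**Theorem 1 (each interaction costs $\log\log(1/\epsilon)$ bits).** *For every graph $\Gamma$ with $r$ edges and every $L\ge C$,*
$$X(\mathcal Q_\Gamma,\epsilon)\ge r\log L-C.$$

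**Proof.** Let $n=n(\mathcal Q_\Gamma,\epsilon)$. We may assume $n\le2dL$. Apply the Leakage Lemma with $\eta=1$, $A=2d$ and $\beta=p/2$. With probability at least $p/2$, we have $T\le n$ and $a\le C_*L^{-r}$.

There are at most $2K^n$ candidates for the sequence of the first $T$ answers. For each of them, $\theta$ must lie in one of $\lambda$ given balls of radius $\epsilon$. For each such $\theta$, the matrices $H$ that produce this sequence and have $a\le C_*L^{-r}$ form a fraction at most $C_*L^{-r}$ of $\mathcal H_1$. Thus
$$p/2\le2K^n\lambda(2\epsilon)^dC_*L^{-r}.\qquad\square$$

## 4 Convergence rate on smooth convex fitnesses: why the entropy constant can be out of reach

In this section $\Gamma$ is the complete graph. We renew the Hessian at many scales, so that the algorithm pays for it many times.

**Theorem 2 (lower bound for an arbitrary modulus).** *For every modulus $\omega$ and every $L\ge C$,*
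$$X(\mathcal F_\omega,\epsilon)\ge c\,(\log L+\Omega).$$
*The constants do not depend on $\omega$.*

**Proof.** *Step 1: the scales.* Take $C_*$ from the Leakage Lemma with $A=12d$ and $\beta=1/8$. Let $c_0$ be a small constant. For $i=1,2,\dots$ with $2^i\le L$, write down the number $\eta=c_0\,\omega(2^{-2^i})$ exactly $\lfloor2^{i-3}\eta/C_*\rfloor$ times. This gives a list $\eta_1\ge\dots\ge\eta_m\ge1/L$ with $m\le L$. By monotonicity of $\omega$,
$$m\ge c\,\Omega-2\log L.\tag{8}$$
Theorem 1 gives $X\ge\frac12\log L$. It therefore suffices to prove that
$$m\ge16d\log L\quad\text{implies}\quad X\ge m/8.\tag{9}$$

Put $\eta_0=\eta_1$, $L_j=2C_*/\eta_j$, $s_1=1$ and $s_{j+1}=\eta_j2^{-L_j-1}s_j$. Then $\log(s_j/s_{j+1})\le2L_j$. If $\eta_j$ was written down for the index $i$, it follows that $s_{j+1}\ge2^{-2^i}$. Hence, for $0\le j\le m$,
$$s_{j+1}\ge\epsilon,\qquad\eta_j\le c_0\,\omega(s_{j+1}).\tag{10}$$

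*Step 2: the fitness.* Draw independent uniform pairs $(\theta_j,H_j)\in[0,1]^d\times\mathcal H_{\eta_j}$, one for each *level* $j=1,\dots,m$. Fix a $C^\infty$ function $\chi$ equal to 1 for $|y|\le1$ and to 0 for $|y|\ge2$. Start from $f_0(x)=|x|^2/2$, $H_0=I$ and $z_0=0$. With $y=(x-z_{j-1})/s_j$, define
$$f_j(x)=f_{j-1}(x)+s_j^2\,\chi(y)\Big[\tfrac12y^\top(H_j-H_{j-1})y-\eta_j\,y^\top H_j\theta_j\Big],\qquad z_j=z_{j-1}+\eta_js_j\theta_j.$$
Let $B_j$ be the closed ball with centre $z_j$ and radius $2s_{j+1}$. For small $c_0$ we have $B_j\subset\{|y|\le1\}\subset B_{j-1}$ and $z_m\in[0,1]^d$. By induction:

- on $B_j$, the function $f_j$ is a quadratic with Hessian $H_j$ and minimizer $z_j$;
- outside $B_j$, we have $f_m=f_j$;
- on $B_{j-1}$, we have $\|\nabla^2f_j-I\|\le C\eta_{j-1}$, and the third derivatives of $f_j$ are bounded by $C\eta_{j-1}/s_j$.

To check the modulus at a distance $h$, let $j$ be the first index with $s_j\le h$, or $j=m+1$ if there is none. By (10), $\nabla^2f_{j-1}$ has Lipschitz constant at most $Cc_0\max_{i<j}\omega(s_i)/s_i\le Cc_0\,\omega(h)/h$. Also $\|\nabla^2(f_m-f_{j-1})\|\le Cc_0\,\omega(h)$ everywhere. So, for small $c_0$, a positive multiple $f$ of $f_m$ belongs to $\mathcal F_\omega$ and satisfies
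$$I\preceq\nabla^2f\preceq(1+C\eta_1)I.\tag{11}$$
Its minimizer is $z_m$.

Let $T_0=0$. Let $T_j$ be the number of answers received before a point of $B_j$ is first listed, so that $T_1\le\dots\le T_m\le T$. The run up to time $T_j$ depends only on the levels $1,\dots,j$. We bound $\Pr(T\le n)$ under the assumption $n\log K\le dL+m/8$.

*Step 3: many levels are short.* Condition on the levels $1,\dots,j$, where $j<m$. Then $z_m$ has density at most $(L/s_{j+1})^d$. Counting the possible continuations of the run gives
$$\Pr(T_j<\infty,\ T\le T_j+t)\le2\lambda K^t(2\epsilon L/s_{j+1})^d.$$
So, outside an event of probability $C/L$, the inequality $T\le n$ implies
$$(T-T_j)\log K\ge dL-d\log(1/s_{j+1})-(d+2)\log L\qquad\text{for all }j<m.$$
This gives $T_j\le2d\sum_{i\le j}L_i+m$ for all $j<m$. The weights $1/L_j$ are nonincreasing, so summation by parts yields
$$\sum_{j=1}^{m-1}\frac{T_j-T_{j-1}}{L_j}\le2dm+\frac m{L_1}\le3dm.$$
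Call level $j$ *short* if $T_j$ is finite and $T_j-T_{j-1}\le12dL_j$. Then at least $m/2$ levels are short.

*Step 4: most short levels waste a bit.* Condition on the levels before $j$. In the variable $y/\eta_j$, the functions $f_j$ form a bilinear family with parameters $(\theta_j,H_j)$. In this variable, $B_j$ is the ball of radius $2^{-L_j}$ around $\theta_j$. Apply the Leakage Lemma to the algorithm continued from time $T_{j-1}$, and let $a_j$ be the corresponding fraction.

Since $C_*(\eta_jL_j)^{-r}\le1/2$, the conditional probability that level $j$ is short and $a_j>1/2$ is at most $1/8$. By the Azuma–Hoeffding inequality, at most $m/4$ levels are of this kind, except with probability $\exp(-m/32)$. Outside the two exceptional events, $T\le n$ therefore implies $\prod_ja_j\le2^{-m/4}$.

*Step 5: counting.* Fix a sequence of $t\le n$ answers, and fix $\theta_1,\dots,\theta_m$. These data determine the listed points and the balls $B_j$. They thus determine whether $T=t$ for a run that follows the sequence and, if so, all the $T_j$.

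Given $H_1,\dots,H_{j-1}$, the run follows the sequence through level $j$ only if $H_j$ lies in a certain set. On that set, $a_j$ equals the relative volume of the set. Integrating over $H_m,\dots,H_1$ in this order gives
$$\mathbb E\Big[\mathbf 1_{\{\text{the run follows the sequence}\}}\prod_ja_j^{-1}\Big]\le1.$$
So the probability of following the sequence with $\prod a_j\le2^{-m/4}$ is at most $2^{-m/4}$. Moreover, $T=t$ forces $z_m$ into one of $\lambda$ given balls of radius $\epsilon$. Over the $\theta_j$, this has probability at most $\lambda(2\epsilon L)^d$. Summing over all sequences,
$$\Pr(T\le n)\le C/L+\exp(-m/32)+2\lambda K^n(2\epsilon L)^d2^{-m/4}.$$
The last term is at most $CL^d2^{-m/8}$. For $m\ge16d\log L$ and large $L$, the sum is less than $p$. This proves (9). □

Let $\mathcal C_\kappa$ be the usual class of $C^2$ functions with $I\preceq\nabla^2f\preceq\kappa I$ and minimizer in $[0,1]^d$.

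**Corollary 3 (the constant in the linear convergence).** *Let $1<\kappa\le2$. For all $\epsilon$ below a threshold depending on $\kappa$,*
$$n(\mathcal C_\kappa,\epsilon)\log K\ge\big(d+c(\kappa-1)\big)\log(1/\epsilon).$$
*In particular, there is no $\kappa>1$ for which an algorithm guarantees a distance $O(K^{-n/d})$ to the optimum after $n$ epochs on $\mathcal C_\kappa$.*

**Proof.** Take $\omega\equiv\kappa-1$ in the previous proof. By (11), the functions constructed belong to $\mathcal C_\kappa$ when $c_0$ is small. By (8), we have $m\ge c(\kappa-1)L\ge16d\log L$ for large $L$, so the proof of (9) applies. Finally, $\mathcal C_\kappa$ grows with $\kappa$. □

The hypothesis $d\ge2$ is needed. On the line, bisection by comparisons of nearly equal points has bounded excess.

## 5 Tightness: can these bounds be raised any further?

A graph is *chordal* if every cycle of length at least 4 has a chord. Complete graphs and forests are chordal. Every positive definite matrix has a unique factorization $H=R^\top\Lambda R$, with $\Lambda$ diagonal and $R$ upper triangular with unit diagonal. The vertices of a chordal graph can be numbered so that, for every positive definite $H\in\mathcal S$, the off-diagonal entries of $R$ vanish outside the edges [9]. The algorithm below learns the $r$ remaining entries of $R$ and never needs $\Lambda$.

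**Theorem 4 (matching upper bounds).** *Suppose that each epoch returns the best of $\lambda$ points, so that $K=\lambda$. For $L\ge C$, deterministic algorithms achieve the following.*

*(i) For every modulus $\omega$, $\ X(\mathcal F_\omega,\epsilon)\le C(\log L+\Omega)$.*

*(ii) If $\Gamma$ is chordal and $\omega(s)=O(s^\alpha)$ for some $\alpha\in(0,1]$, then $X(\mathcal F_{\omega,\Gamma},\epsilon)\le r\log L+C_\omega$, where $C_\omega$ also depends on $\omega$.*

**Proof.** For (i), take $\Gamma$ complete. Let $\theta$ be the optimum and $H=R^\top\Lambda R$ the Hessian there. The matrices $R^{\pm1}$ and $\Lambda^{\pm1}$ are bounded. We use $\omega(Cs)\le C\omega(s)$ for $C\ge1$, and
$$|\nabla f(y)-H(y-\theta)|\le|y-\theta|\,\omega(|y-\theta|).\tag{12}$$
The algorithm maintains a point $x$, a matrix $\hat R$ with the same prescribed zeros and ones as $R$, and numbers $\sigma,\rho$ such that
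$$\|R(x-\theta)\|_\infty\le\sigma,\qquad\max_{i,j}|R_{ij}-\hat R_{ij}|\le\rho.$$

*Step 1: a probe.* Let $\varphi$ be the fitness along a line. Suppose that $|\varphi'(t)/\gamma-(t-t^*)|\le\delta$ on $[-h,h]$, for some $\gamma>0$ and $|t^*|\le h$. Cut $[-h,h]$ into $\lambda$ equal intervals, and let $\hat t$ be the best of their midpoints. This costs one epoch, and
$$|\hat t-t^*|\le h/\lambda+\delta.$$
Indeed, if $\hat t$ has a right neighbour, the integral of $\varphi'$ from $\hat t$ to that neighbour is nonnegative, so $t^*\le\hat t+h/\lambda+\delta$. If it has none, the same bound follows from $t^*\le h$. The left side is symmetric.

*Step 2: a position step.* Let $u_i=\hat R^{-1}e_i$. The vector $Ru_i-e_i=(R-\hat R)u_i$ has norm $O(\rho)$ and is supported on the coordinates before $i$. By (12), for $|t|\le\sigma$,
$$\tfrac d{dt}f(x+tu_i)=\Lambda_{ii}\big(t+[R(x-\theta)]_i\big)+O\big(\sigma\rho+\sigma\omega(\sigma)\big).$$
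Probe these $d$ lines and replace $x$ by $x+\sum_i\hat t_iu_i$. After these $d$ epochs we may set
$$\sigma\leftarrow\frac\sigma\lambda\big(1+C\rho+C\omega(\sigma)\big).\tag{13}$$

*Step 3: a shape step.* For an edge $\{i,j\}$ with $i<j$, choose $v\in e_j+\operatorname{span}(e_1,\dots,e_i)$ such that the first $i$ coordinates of $\hat Rv$ vanish. Then $(Rv)_i=R_{ij}-\hat R_{ij}$, and the earlier coordinates of $Rv$ are $O(\rho)$. Put $\tau=\sigma/\rho^2$. By (12), for $|t|\le\rho$,
$$\tau^{-2}\tfrac d{dt}f\big(x+\tau(v+tu_i)\big)=\Lambda_{ii}(t+R_{ij}-\hat R_{ij})+O\big(\rho^2+\omega(\tau)\big).$$
Probe these $r$ lines, then replace each $\hat R_{ij}$ by $\hat R_{ij}-\hat t_{ij}$. After these $r$ epochs we may set
$$\rho\leftarrow\frac\rho\lambda\Big(1+C\rho+C\frac{\omega(\sigma/\rho^2)}\rho\Big).\tag{14}$$

*Step 4: initialization.* Fix $\rho_0\in(0,1)$ with $1+2C\rho_0\le\sqrt\lambda$, for the constant $C$ of (13) and (14). We reach $\rho=\rho_0$, $\sigma\le C$ and $\omega(\sigma)\le\rho_0$ in $O(1+\Omega)$ epochs. A comparison is simulated by repeating points. Let $\zeta$ be a small constant.

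If $|x-\theta|\le\delta$, strong convexity shows that the best point of a grid of mesh $c\delta$ around $x$ is within $\delta/2$ of $\theta$. Finding it costs $O(1)$ epochs. Start from $\delta=\sqrt d$, and halve $\delta$ in this way until $\omega(\delta)\le\zeta^2$ or $\delta\le\epsilon$. This takes $O(1+\Omega)$ halvings. In the second case we are done.

In the first case, put $\tau=\delta/\zeta$. For all $u,v$ in a $\zeta$-net of the unit sphere, compare the two points $x+\tau(v\pm u)$. Their values differ by $2\tau^2(u^\top Hv+O(\zeta))$. We thus obtain signs $s_{uv}$ such that $s_{uv}u^\top Hv\ge-C\zeta$. Choose any $\hat H\in\mathcal S$ with $I\preceq\hat H\preceq\bar\kappa I$ that satisfies the same inequalities, and let $\hat R$ be its triangular factor.

As $\zeta\to0$, every limit pair $(H,\hat H)$ satisfies $(u^\top Hv)(u^\top\hat Hv)\ge0$ for all $u,v$. Then $\hat Hv$ is parallel to $Hv$ for every $v$, so the two matrices are proportional and have the same triangular factor. By compactness, a small enough constant $\zeta$ allows $\rho=\rho_0$ and $\sigma=C\delta$, with $\omega(\sigma)\le\rho_0$.

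*Step 5: the schedule.* Put $\vartheta(\rho)=\rho_0\rho$ in case (i), and $\vartheta(\rho)=\rho^2$ in case (ii). Repeat the following until $\sigma\le c\epsilon$, which ensures $|x-\theta|\le\epsilon$:

- if $\rho>1/L$ and $\omega(\sigma/\rho^2)\le\vartheta(\rho)$, make a shape step;
- otherwise, make a position step.

Each step divides $\sigma$ or $\rho$ by at least $\sqrt\lambda$. So there are $q=O(L)$ position steps and $q'=O(\log L)$ shape steps, which cost $dq+rq'$ epochs. By (13),
$$q\log\lambda\le L+C+C\sum\big(\rho+\omega(\sigma)\big),$$
where the sum is over the position steps. Since $\sigma$ decreases geometrically, $\sum\omega(\sigma)=O(1+\Omega)$.

In case (i), every position step has $\rho\le1/L+\omega(L^2\sigma)/\rho_0$. Hence $\sum\rho=O(\log L+\Omega)$, and (i) follows.

In case (ii), let the constants depend on $\omega$, so that $\Omega=O(1)$. Every position step has $\rho\le1/L$ or $\rho^4=O(\sigma^\alpha)$. Hence $\sum\rho=O(1)$ and $q\log\lambda\le L+O(1)$. The correction factors in (14) are now $1+O(\rho)$, and their product is bounded. Hence $q'\log\lambda\le\log L+O(1)$, and (ii) follows. □

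**Corollary 5 (complexity w.r.t. the number of comparisons).** *Fix $d\ge2$ and let $\epsilon\to0$. The optimal number of comparisons, for deterministic and for randomized algorithms, is $dL+\Theta(\log L+\Omega)$ on $\mathcal F_\omega$. On particular classes it is as follows.*

| Class | Number of comparisons |
|---|---|
| $\mathcal Q_\Gamma$, or $\mathcal F_{\omega,\Gamma}$ with Hölder $\omega$; $\Gamma$ chordal with $r$ edges | $dL+r\log L+O(1)$ |
| $\mathcal F_\omega$ with Hölder $\omega$ | $dL+\binom d2\log L+O(1)$ |
| $\mathcal F_\omega$ with $\omega(s)\asymp\log^{-\gamma}(1/s)$ near 0, where $0<\gamma<1$ | $dL+\Theta(L^{1-\gamma})$ |
| $\mathcal C_\kappa$ with $1<\kappa\le2$ | $(d+\Theta(\kappa-1))L$ |

*For selection of the best of $\lambda$ points, the same expressions divided by $\log\lambda$ give the number of epochs.*

**Proof.** Combine Theorems 1, 2 and 4. For the last line, use Corollary 3 and the inclusion $\mathcal C_\kappa\subset\mathcal F_\omega$ for $\omega\equiv\sqrt d(\kappa-1)$. □

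## 6 Conclusion

The entropy bound charges an algorithm for the position of the optimum. On smooth strongly convex functions, the algorithm must also pay for the shape of the level sets. On quadratics this costs at least $\log\log(1/\epsilon)$ bits per interacting pair of variables (Section 3). When the Hessian drifts, the cost accumulates as the integral of its modulus of continuity (Section 4). For comparisons and best-of-$\lambda$ selection, these two effects give the exact order of the excess (Section 5). In particular, for these algorithms the entropy constant is attainable on $\mathcal F_\omega$ if and only if $\omega(s)\to0$ as $s\to0$.

All our results are for fixed dimension and population size, and we have not determined how the constant in Corollary 3 grows with $d$. For $\mu>1$, including full ranking, we have proved only the lower bounds.
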